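\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\reli}{\operatorname{ri}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Id}{\operatorname{Id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Retracts, Polyhedra, and Ranges of Compositions\\ of Firmly Nonexpansive Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
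\maketitle

\begin{abstract}\noindent
An average of firmly nonexpansive mappings has a nearly convex range, but a composition need not. We ask which sets are ranges of compositions, and how many factors they require. Our main theorem says that, in dimension at least four, every compact connected polyhedron is exactly the range of a composition of four firmly nonexpansive mappings of the same space. One spare dimension lowers the number to three, which is optimal. In the plane, finitely many factors suffice, but their number is unbounded. Two factors behave differently: if the first has bounded range, then the range of the composition is contractible and, when closed, a H\"older retract with sharp exponent $1/2$. We also determine the two-dimensional complexes that arise in this way.
\end{abstract}

\section{Overview}

In this paper,
\begin{equation}
\text{$X$ is a finite-dimensional real Hilbert space,}
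\end{equation}
and a \emph{polyhedron} is a nonempty finite union of convex polytopes. Thus polyhedra are compact, but they need not be convex.

Bauschke, Moffat and Wang \cite[Theorem~4.5]{BMW} determined the range of an average of firmly nonexpansive mappings up to near equality. They also noted in \cite[Remark~4.7]{BMW} that the range of a composition of two projections can be an open semicircle, so that near convexity is lost. This suggests a question: \emph{which shapes can the range of a composition have, and how does the answer depend on the number of factors?} Later work describes the range of the displacement mapping $\Id-T_m\cdots T_1$ \cite{BMMW,BM} and ranges of single subdifferential operators \cite{MMW}. The possible ranges of $T_m\cdots T_1$ itself appear not to have been studied.

Section~\ref{sec:tools} collects the tools. Two factors are treated in Section~\ref{sec:two}. In Section~\ref{sec:three}, we use three factors and allow the space to be enlarged. Section~\ref{sec:four} keeps the space fixed and contains the main result, Theorem~\ref{t:main}. Our notation follows \cite{BC} for convex analysis and \cite{RS} for piecewise linear (PL) topology.

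\section{Ranges and Cocoercive Mappings}
\label{sec:tools}

Let $Z\subseteq X$. A mapping $S\colon Z\to X$ is \emph{cocoercive} if there is $\beta>0$ with
\begin{equation}\label{e:coco}
(\forall x\in Z)(\forall x'\in Z)\quad \scal{x-x'}{Sx-Sx'}\geq\beta\|Sx-Sx'\|^2,
\end{equation}
and \emph{firmly nonexpansive} if one can take $\beta=1$. A Lipschitz continuous, strongly monotone mapping is cocoercive. When two arguments are understood, $\Delta f$ denotes the difference of the values of $f$ at them.

\begin{definition}[$m$-range]
A set $Y\subseteq X$ is an \emph{$m$-range in $X$} if $Y=\ran(T_m\cdots T_1)$ for some firmly nonexpansive mappings $T_1,\dots,T_m\colon X\to X$.
\end{definition}

Each nonempty closed convex set $C$ is a $1$-range, since $C=\ran P_C$.

\begin{fact}[Minty]\label{f:Minty}
{\rm (See \cite[Corollary~4.3 and Lemma~2.7]{BMW}.)}
A $1$-range $D$ is nearly convex. In particular, $\overline D$ is convex and $\varnothing\neq\reli\overline D\subseteq D$.
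\end{fact}

\begin{fact}[Kirszbraun]\label{f:K}
{\rm (See \cite{Kirsz}.)}
A nonexpansive mapping from a subset of $X$ to $X$ has a nonexpansive extension to $X$.
\end{fact}

\begin{lemma}\label{l:tools}
Let $\varnothing\neq Z\subseteq X$ and let $S\colon Z\to X$. Then the following hold.
\begin{enumerate}
\item[\rm(i)] If $Z$ is an $m$-range and $S$ is cocoercive, then $S(Z)$ is an $(m+1)$-range.
\item[\rm(ii)] If $S$ is Lipschitz continuous and strongly monotone, then it extends to a cocoercive homeomorphism of $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Inequality \eqref{e:coco} says that $2\beta S-\Id$ is nonexpansive. By Fact~\ref{f:K}, a cocoercive mapping therefore extends to $X$ with the same $\beta$.

(i): Extend $S$. Replacing each factor $T_i$ by $\beta^{-1}T_i(\beta\,\cdot)$ shows that $\beta^{-1}Z$ is an $m$-range. The firmly nonexpansive mapping $S(\beta\,\cdot)$ sends this set onto $S(Z)$.

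(ii): For small $\delta>0$, the mapping $S-\delta\Id$ is cocoercive. Extend it and add $\delta\Id$. The result is Lipschitz continuous and strongly monotone on $X$, hence a cocoercive homeomorphism.
\end{proof}

\section{Two Factors}
\label{sec:two}

A cocoercive mapping is known to be constant on the solution set of an associated variational inequality. Varying the right-hand side turns this observation into a retraction.

\begin{lemma}\label{l:retract}
Let $T\colon X\to X$ be firmly nonexpansive, and let $C$ be a nonempty compact convex set of diameter $d$. Then $R_C=T\circ(T+N_C)^{-1}$ is a single-valued retraction of $X$ onto $T(C)$, and
\begin{equation}\label{e:holder}
(\forall y\in X)(\forall y'\in X)\quad\|R_Cy-R_Cy'\|^2\leq d\,\|y-y'\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $y\in X$. Brouwer's theorem gives $x\in C$ with $x=P_C(x+y-Tx)$, that is, $y-Tx\in N_Cx$. If also $y'-Tx'\in N_Cx'$, then the monotonicity of $N_C$ yields
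\[
\|Tx-Tx'\|^2\leq\scal{x-x'}{Tx-Tx'}\leq\scal{x-x'}{y-y'}\leq d\,\|y-y'\|.
\]
This proves single-valuedness and \eqref{e:holder}. If $y=Tx$ with $x\in C$, then $y-Tx\in N_Cx$, and so $R_Cy=y$.
\end{proof}

The first main result of this section identifies what survives of near convexity.

\begin{theorem}[contractibility]\label{t:two}
Let $T_1$ and $T_2$ be firmly nonexpansive on $X$, with $\ran T_1$ bounded, and set $Y=\ran(T_2T_1)$. Then the following hold.
\begin{enumerate}
\item[\rm(i)] $Y$ is contractible.
\item[\rm(ii)] There is a retraction of $X$ onto $\overline Y$ that is H\"older continuous with exponent $1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $T=T_2$, $D=\ran T_1$ and $C=\overline D$, and let $d$ be the diameter of $C$. Since $\overline Y=T(C)$, (ii) follows from Fact~\ref{f:Minty} and Lemma~\ref{l:retract}.

(i): Take $c\in\reli C$ and set $C_t=(1-t)C+tc$. Then $C_t\subseteq D$ for $0<t\leq1$. Hence $H(y,t)=R_{C_t}y$ maps $Y\times[0,1]$ into $Y$, with $H(y,0)=y$ and $H(y,1)=Tc$.

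To check continuity, let $y,y'\in Y$, $y-Tx\in N_{C_t}x$ and $y'-Tx'\in N_{C_{t'}}x'$. The distance from $x'$ to $C_t$ is at most $d|t-t'|$, and $\|y-Tx\|\leq d$. Thus $\scal{y-Tx}{x'-x}\leq d^2|t-t'|$. Adding the symmetric inequality, we obtain
\[
\|H(y,t)-H(y',t')\|^2\leq\scal{x-x'}{Tx-Tx'}\leq d\,\|y-y'\|+2d^2|t-t'|.\qedhere
\]
\end{proof}

\begin{remark}
The fibres of $T_2$ are convex. When $\ran T_1$ is compact, the existence of a continuous retraction can therefore also be deduced from the theory of cell-like mappings \cite{Lacher}, which gives no modulus. If $C_1$ is a polytope, then $\ran(P_{C_2}P_{C_1})$ is the Pareto set over $C_2$ of the squared distances to the vertices of $C_1$. For the topology of Pareto sets, see Peleg \cite{Peleg} and Hamada and Ichiki \cite{HI}. A general firmly nonexpansive mapping has no underlying objective function.
\end{remark}

\begin{example}[the exponent is sharp]
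Let $k\geq2$ be an integer, and set $S(s,0)=(s^{2k-1},|s|^k)$ for $|s|\leq1$. The mean value theorem and the Cauchy--Schwarz inequality give
\[
\big(\Delta(s^{2k-1})\big)^2\leq(2k-1)\,\Delta s\,\Delta(s^{2k-1}),\qquad
\big(\Delta(|s|^k)\big)^2\leq\tfrac{k^2}{2k-1}\,\Delta s\,\Delta(s^{2k-1}).
\]
So $S$ is cocoercive, and the cusp $\ran S$ is a $2$-range in $\RR^2$ whose first factor has bounded range. A retraction onto the cusp sends some point of the segment joining $(\pm s^{2k-1},s^k)$ to the origin. Letting $s\downarrow0$, we see that its H\"older exponent is at most $k/(2k-1)$. This bound tends to $1/2$ as $k\to\infty$.
\end{example}

\begin{example}[boundedness is needed]
Regard $D=\menge{(r,s)}{s\geq1,\ r^2\leq s}$ as a subset of $\RR^2\times\{0\}\subseteq\RR^4$. On $D$, set
\[
f(r,s)=r^2/s,\qquad G=f\nabla f,\qquad S=(G,\cos2\pi f,\sin2\pi f).
\]
The function $f$ is convex and nonnegative, and $\nabla G=\nabla f\nabla f^{\top}+f\nabla^2f$ is bounded on $D$. Integrating along segments shows that $\scal{\Delta x}{\Delta G}$ dominates both $(\Delta f)^2$ and a positive multiple of $\|\Delta G\|^2$. Hence $S$ is cocoercive, and $S(D)$ is a $2$-range.

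Now follow the segment from $(0,1)$ to $(1,1)$, and then the parabola $(r,r^2)$ as $r\to+\infty$. The image under $S$ starts at $(0,0,1,0)$ and converges to the same point, while its last two coordinates go once around the unit circle. Since these coordinates lie on the unit circle throughout $S(D)$, this set is not simply connected.
\end{example}

Contractibility is not the only restriction. A face of a simplicial complex is \emph{free} if it is a proper face of exactly one simplex. A finite complex is \emph{collapsible} if it can be reduced to a vertex by repeatedly deleting a free face together with that simplex.

We need an auxiliary construction, which combines two known ideas. The first is to cubulate a collapsible complex (see van de Vel \cite{vdV}); our cells indexed by chains of faces follow Adiprasito and Funar \cite[Proposition~15]{AF}. The second is to encode a cube complex by the orthants that meet a convex set, as in Lawrence \cite{Law} and Chalopin, Chepoi and Knauer \cite{CCK}.

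\begin{lemma}\label{l:realize}
Let $K$ be a collapsible complex. Then $|K|$ is homeomorphic to $P_{[0,1]^N}(D)$ for some $N$ and some polytope $D\subseteq\RR^N$.
\end{lemma}
\begin{proof}
Call a union of faces of $[0,1]^N$ \emph{cubical}. For $\rho\geq0$, a \emph{$\rho$-lift} of $y\in[0,1]^N$ is a point $x$ such that $x_i=y_i$ if $0<y_i<1$, $x_i\leq-\rho$ if $y_i=0$, and $x_i\geq1+\rho$ if $y_i=1$. Call a cubical set $Y$ \emph{liftable} if there is a polyhedral convex set $D$ with $P_{[0,1]^N}(D)\subseteq Y$ such that, for each $\rho$, some bounded subset of $D$ contains a $\rho$-lift of every point of $Y$. Intersecting $D$ with a large cube then gives a polytope that projects onto $Y$. It thus suffices to find a liftable copy of $|K|$.

\emph{Step 1: Enlarging a liftable set.} Let $Y$ be liftable by means of $D$, let $B\subseteq Y$ be cubical, and let $\mathcal F$ be the set of nonempty faces of the cube contained in $B$. Define the cubical set
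\[
Y^B=\menge{(y,z)\in Y\times[0,1]^{\mathcal F}}{\text{the faces $F$ with $z_F>0$ form a chain and contain $y$}}.
\]
Let $D^B$ consist of all $(x,w)\in D\times\RR^{\mathcal F}$ satisfying
\[
\begin{array}{ll}
w_F+w_G\leq0&\text{if $F$ and $G$ are incomparable},\\
w_F+x_i\leq0&\text{if the $i$th coordinate is $0$ on $F$},\\
w_F+1-x_i\leq0&\text{if the $i$th coordinate is $1$ on $F$}.
\end{array}
\]
These inequalities force $D^B$ to project into $Y^B$. Conversely, given $(y,z)\in Y^B$, choose a $(\rho+1)$-lift $x$ of $y$ in a fixed bounded subset of $D$. Set $w_F=z_F$ if $0<z_F<1$, $w_F=1+\rho$ if $z_F=1$, and $w_F=-M$ if $z_F=0$. For a large $M$ independent of $(y,z)$, this gives a $\rho$-lift in $D^B$. Hence $Y^B$ is liftable.

\emph{Step 2: $Y^B$ is $Y$ with $B\times[0,1]$ attached along $B\times\{0\}$.} Send each nonzero vertex $z$ of $[0,1]^{\mathcal F}$ to $z/\sum_Fz_F$, fix $0$, and extend affinely over the simplices spanned by increasing sequences of vertices. This PL homeomorphism onto a simplex preserves supports. It turns the part of $Y^B$ over $B$ into the cell complex formed by the faces of
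\begin{equation}\label{e:cells}
G\times\conv\{0,e_{F_0},\dots,e_{F_k}\},\qquad G\subseteq F_0\subsetneq\dots\subsetneq F_k\ \text{ in }\mathcal F.
\end{equation}
On the other hand, subdivide $B\times[0,2]$ by coning each prism $F\times[0,2]$ from $(b_F,2)$, in order of increasing dimension, where $b_F$ is the barycentre of $F$. The cells are the faces of the joins of $G\times\{0\}$ with $\conv\{(b_{F_0},2),\dots,(b_{F_k},2)\}$, for the same chains. The part of such a join of height at most $1$ has the same face lattice as \eqref{e:cells}, compatibly with inclusions.

Barycentric subdivision now gives a PL homeomorphism of $(Y\times\{0\})\cup(B\times[0,1])$ onto $Y^B$ that sends $(y,0)$ to $(y,0)$. The image of $B\times\{1\}$ is given by $\max_Fz_F=1$. For cubical $A\subseteq B$, the image of $A\times[0,1]$ is given by $y\in A$ and $z_F=0$ for $F\not\subseteq A$. Both images are cubical.

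\emph{Step 3: Induction.} Reverse the collapses. We maintain a PL homeomorphism onto a liftable set $Y$ under which every simplex has a cubical image, starting with $\{0\}\subseteq[0,1]$. Suppose that a simplex $\sigma$ with free face $\tau$ is added. Let $B$ be the image of the PL ball $\partial\sigma\smallsetminus\reli\tau$. Attaching $\sigma$ amounts to attaching $B\times[0,1]$, with $\tau$ corresponding to $(\partial B\times[0,1])\cup(B\times\{1\})$. Since $B$ and $\partial B$ are cubical, Steps~1 and~2 complete the induction.
\end{proof}

Our second main result on two factors assumes no piecewise linearity of the mappings or of the homeomorphism. It parallels Isbell's theorem \cite{Isbell} that freely contractible two-dimensional polyhedra are collapsible (see also \cite{Gor}).

\begin{theorem}[two-dimensional ranges]\label{t:dim2}
Let $K$ be a finite simplicial complex of dimension at most two. Then the following are equivalent.
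\begin{enumerate}
\item[\rm(i)] $|K|$ is homeomorphic to $\ran(T_2T_1)$, where $T_1$ and $T_2$ are firmly nonexpansive on some Euclidean space and $\ran T_1$ is bounded.
\item[\rm(ii)] $K$ is collapsible.
\end{enumerate}
\end{theorem}
\begin{proof}
``(ii)$\Rightarrow$(i)'': Lemma~\ref{l:realize}.

``(i)$\Rightarrow$(ii)'': Set $T=T_2$ and $D=\overline{\ran T_1}$. Since $|K|$ is compact, we may identify it with $T(D)$. It is contractible by Theorem~\ref{t:two}. Suppose that $K$ is not collapsible, and collapse it until no free face is left. The remaining complex is contractible and is not a tree, so it contains a triangle. Let $Z$ be the union of its triangles. Each edge of $Z$ lies in at least two of them.

By compactness and Zorn's lemma, there is a minimal compact convex set $C\subseteq D$ with $Z\subseteq T(C)$. It is not a singleton. Let $x\in C$ have maximal norm, and set
\[
C'=\menge{x'\in C}{\scal{x'}{x}\leq\|x\|^2-\eta},\qquad V=Z\smallsetminus T(C').
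\]
Every point of $C\smallsetminus C'$ is within $\sqrt{2\eta}$ of $x$. Hence, for small $\eta>0$, the set $C'$ is nonempty and $V$ lies in the open star of a vertex $a$ of $K$. Moreover, $V$ is open in $Z$, and it is nonempty by minimality.

Let $L$ be the link of $a$ in $Z$. This is a finite graph in which every vertex has degree at least two. For a set $\Gamma$ of edges of $L$, let $c_\Gamma$ be the mod~$2$ sum of the triangles $a*e$ with $e\in\Gamma$. We choose $\Gamma$ so that $V$ meets one of these triangles but misses the support of $\partial c_\Gamma$.

\emph{Case 1:} $V$ meets $a*e$ for an edge $e$ on a cycle of $L$. Let $\Gamma$ be that cycle. Then $\partial c_\Gamma=\Gamma$ lies outside the open star of $a$.

\emph{Case 2:} There is no such edge. Take any $e$ such that $V$ meets $a*e$. Prolong $e$ in both directions, without backtracking, stopping at the first vertices $b$ and $b'$ that lie on cycles. Let $\Gamma$ be the resulting path. Then $\partial c_\Gamma=\Gamma+ab+ab'$. The edges $ab$ and $ab'$ lie in triangles over edges of cycles, so they miss $V$.

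In either case, $V$ contains an interior point $p$ of a triangle of $c_\Gamma$. The retraction $R_{C'}$ takes its values in $T(C')\subseteq|K|\smallsetminus\{p\}$, and it fixes the support of $\partial c_\Gamma$. Therefore $c_\Gamma-(R_{C'})_\#c_\Gamma$ is a singular mod~$2$ cycle in $|K|$. Its image in $H_2(|K|,|K|\smallsetminus\{p\};\mathbb Z/2)$ is nonzero, which contradicts contractibility.
\end{proof}

\begin{example}
The dunce hat \cite{Zeeman} is contractible and has no free face. It is therefore not homeomorphic to any of the ranges in Theorem~\ref{t:two}.
\end{example}

\section{Three Factors}
\label{sec:three}

A third factor destroys contractibility, even in the plane.

\begin{example}
Let $C_1=[-11,11]\times\{0\}$, $C_2=\conv\{(\pm1,0),(\pm6,5)\}$ and $C_3=\conv\{(\pm1,0),(0,2)\}$. Then $P_{C_2}(C_1)$ consists of the three lower sides of the trapezoid $C_2$. For $0\leq t\leq5$, we have $P_{C_3}(1+t,t)=(1-t/5,2t/5)$. By symmetry, $\ran(P_{C_3}P_{C_2}P_{C_1})$ is the boundary of the triangle $C_3$.
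\end{example}

If the space may be enlarged, then three projections achieve everything that longer compositions can.

\begin{theorem}[three projections]\label{t:three}
Let $Y\subseteq X$. Then the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $Y$ is the image of a finite-dimensional cube under a Lipschitz continuous mapping.
\item[\rm(ii)] $Y\times\{0\}=\ran(P_{C_3}P_{C_2}P_{C_1})$ for nonempty compact convex subsets $C_1,C_2,C_3$ of some space $X\times\RR^N$.
\item[\rm(iii)] $Y\times\{0\}=\ran(T_m\cdots T_1)$ for some $m$ and some firmly nonexpansive mappings on some space $X\times\RR^N$, with $\ran T_1$ compact.
\end{enumerate}
\end{theorem}
\begin{proof}
``(ii)$\Rightarrow$(iii)'': Projections are firmly nonexpansive.

``(iii)$\Rightarrow$(i)'': The set $C=\ran T_1$ is convex by Fact~\ref{f:Minty}. Restrict $T_m\cdots T_2P_C$ to a cube containing $C$.

``(i)$\Rightarrow$(ii)'': Write $Y=g(Q)$, where $Q\subseteq\RR^k$ is a cube. After dilating $Q$, we may assume that $g$ is $\tfrac12$-Lipschitz. For large $M$, the function $h(a)=\sqrt{M+\|a\|^2-\|g(a)\|^2}$ is well defined and $\tfrac12$-Lipschitz on $Q$. In $X\times\RR^k\times\RR$, set
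\[
p(a)=(0,2a,0),\quad q(a)=\big(g(a),a,h(a)\big),\quad C_1=p(Q),\quad C_2=\conv q(Q).
\]
Apply the identity $2\scal{u}{u'-u}=\|u'\|^2-\|u\|^2-\|u'-u\|^2$ to each of the three components. Since $\|a\|^2-\|g(a)\|^2-h(a)^2$ is constant, we obtain, for $a,a'\in Q$,
\[
2\scal{p(a)-q(a)}{q(a')-q(a)}=\|\Delta g\|^2+(\Delta h)^2-\|\Delta a\|^2\leq0.
\]
Thus $P_{C_2}p(a)=q(a)$. Finally, take $C_3=(\conv Y)\times\{0\}$, so that $P_{C_3}q(a)=(g(a),0,0)$.
\end{proof}

For polyhedra, a single additional dimension is enough if the middle factor is an average of projections, as in \cite[Example~4.6]{BMW}.

\begin{theorem}[one spare dimension]\label{t:spare}
Let $Y\subseteq X$ be a nonempty connected union of finitely many compact convex sets. Then $Y\times\{0\}$ is a $3$-range in $X\times\RR$. The outer factors can be chosen to be projections, and the middle factor an average of projections.
\end{theorem}
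\begin{proof}
Allowing repetitions, write $Y=K_1\cup\dots\cup K_r$ with $K_j$ compact and convex, and with points $p_0,\dots,p_r$ such that $p_{j-1},p_j\in K_j$. Let $d$ be the diameter of $C=\conv Y$, let $M=1+d^2$, and set
\[
Q_j=\conv\big(\{(p_{j-1},-1),(p_j,1)\}\cup(K_j\times\{0\})\big).
\]
For $x\in C$, the projection inequality shows that $P_{Q_j}(x,s)=(p_j,1)$ when $s\geq M$, and that $P_{Q_j}(x,s)=(p_{j-1},-1)$ when $s\leq-M$. Also, $P_{Q_j}(C\times[-M,M])=Q_j$. Define
\[
S(x,s)=\sum_{j=1}^rP_{Q_j}(x,s-2Mj)-\sum_{j=1}^{r-1}(p_j,0),\qquad D=C\times[M,(2r+1)M].
\]
On the part of $D$ where $|s-2Mj|\leq M$, the $X$-component of $S(x,s)$ equals that of $P_{Q_j}(x,s-2Mj)$, because the other terms cancel. Its values there fill $K_j$. Hence $P_{X\times\{0\}}S(D)=Y\times\{0\}$.

Since $rP_Q(z/r-a)=P_{r(Q+a)}z-ra$, we can write $S(\cdot/r)=b+\frac1r\sum_jP_{E_j}$ for a vector $b$ and compact convex sets $E_j$. Then $\frac1r\sum_jP_{E_j+b}$ maps $rD+b$ onto $S(D)$. Take $P_{rD+b}$ as the first factor.
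\end{proof}

\section{Compositions in a Fixed Space}
\label{sec:four}

We now require all factors to act on the space that contains $Y$, where $Y$ may have interior points. We start with lower bounds. The first one shows that the number three in Theorems~\ref{t:three} and~\ref{t:spare} is optimal.

\begin{proposition}[lower bounds]\label{p:lower}
The following hold.
\begin{enumerate}
\item[\rm(i)] The union of three sides of a square is not a $2$-range in any space.
\item[\rm(ii)] Some polygonal arc in $\RR^3$ is not a $3$-range in $\RR^3$.
\item[\rm(iii)] Let $Y\subseteq\RR^2$ be an arc along which the argument about some point $p\notin Y$ changes by $2k\pi$. If $Y$ is an $m$-range in $\RR^2$, then $m\geq2k-1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $Y=\ran(T_m\cdots T_1)$ be an arc, with an injective parametrization $c\colon[0,1]\to Y$. For (i) and (ii), note that $T_m\cdots T_2$ maps the convex set $\overline{\ran T_1}$ onto $Y$. Choose preimages $x_0$ and $x_1$ of $c(0)$ and $c(1)$ in this set, and put $v=x_1-x_0$ and $z_\lambda=T_2(x_0+\lambda v)$. Then
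\begin{equation}\label{e:rise}
0\leq\lambda<\lambda'\leq1\quad\Rightarrow\quad(\lambda'-\lambda)\scal{v}{z_{\lambda'}-z_\lambda}\geq\|z_{\lambda'}-z_\lambda\|^2.
\end{equation}
The image of $[x_0,x_1]$ is a path in $Y$ whose first visits to the points of $Y$ occur in the order given by $c$.

(i): By \eqref{e:rise}, $\scal{v}{c(\cdot)}$ is strictly increasing. This is impossible, because the first and third sides are traversed in opposite directions.

(ii): Given a unit vector $u$, complete it to a basis $u,e,e'$, and set $A=u+[-e,e]$ and $A'=[-e',e']$. The directions of the vectors in $A-A'$ cover a neighbourhood of $u$ in the unit sphere. Finitely many such pairs therefore cover all directions. Translate the pairs apart, and join all the segments into a polygonal arc $c$ that traverses each $A$ before the corresponding $A'$.

If this arc were a $3$-range, there would be $s<t$ such that $c(s)-c(t)$ is a positive multiple of $v$. Take $\lambda<\lambda'$ with $T_3z_\lambda=c(s)$ and $T_3z_{\lambda'}=c(t)$. Firm nonexpansiveness of $T_3$ gives $\scal{v}{z_\lambda-z_{\lambda'}}>0$, contrary to \eqref{e:rise}.

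(iii): Set $F=T_m\cdots T_1$ and $F_\varepsilon=(T_m+\varepsilon\Id)\cdots(T_1+\varepsilon\Id)$. For $\varepsilon>0$, each factor of $F_\varepsilon$ is a homeomorphism that turns every nonzero difference vector through an angle in $\left]-\pi/2,\pi/2\right[$. Consequently,
\[
\arg(F_\varepsilon x-F_\varepsilon x')=\arg(x-x')+\theta(x,x')\pmod{2\pi}\qquad(x\neq x'),
\]
where $\theta$ is continuous and $|\theta|<m\pi/2$. Let $J$ be a segment joining preimages of $c(0)$ and $c(1)$ under $F$. Since $F_\varepsilon\to F$ uniformly on $J$, the point $x'=F_\varepsilon^{-1}p$ lies outside $J$ for small $\varepsilon$. Along $J$, the argument of $x-x'$ changes by less than $\pi$. Hence that of $F_\varepsilon x-p$ changes by less than $(m+1)\pi$. The path $F|_J$ joins the endpoints of $Y$ within $Y$, so letting $\varepsilon\downarrow0$ gives $2k\pi\leq(m+1)\pi$.
\end{proof}

The key to the upper bounds is the next lemma. It replaces the task of covering $Y$ exactly by that of passing through finitely many points of an open set. Its proof uses the exactness of quadratic regularization for polyhedral problems, an idea of Mangasarian and Meyer \cite{MM}.

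\begin{fact}[Hoffman]\label{f:H}
{\rm (See \cite{Hoffman}.)}
Let $f\colon X\to\RR$ be a maximum of finitely many affine functions, with a nonempty set $M$ of minimizers. Then there is $\varepsilon>0$ such that $f\geq\min f+\varepsilon d_M$, where $d_M$ is the distance to $M$.
\end{fact}

\begin{lemma}[reduction to finitely many points]\label{l:key}
Let $Y\subseteq X$ be a connected polyhedron. Then there exist a connected open set $O\subseteq X$ and a finite set $W\subseteq O$ with the following property: for every compact set $Z$ such that $W\subseteq\inte Z$ and $Z\subseteq O$, there is a cocoercive mapping $S\colon X\to X$ with $S(Z)=Y$.
\end{lemma}
\begin{proof}
Write $Y$ as a finite union of polytopes, each defined by some of the affine inequalities $\ell_1\geq0,\dots,\ell_r\geq0$. Set
\[
\omega=\sum_{j=1}^r|\ell_j|,\qquad M(w)=\operatorname{argmin}\big(\omega-\scal{w}{\cdot}\big),\qquad
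\Omega=\menge{w\in X}{\varnothing\neq M(w)\subseteq Y}.
\]
For $\mu>0$, the mapping $S_\mu=(\partial\omega+\mu\Id)^{-1}$ is defined on $X$ and satisfies \eqref{e:coco} with $\beta=\mu$.

\emph{Step 1: $\Omega$ is open, and $S_\mu$ maps any given compact subset of $\Omega$ into $Y$ for all small $\mu$.}
Fix $w\in\Omega$, and let $\varepsilon$ be given by Fact~\ref{f:H} for $f=\omega-\scal{w}{\cdot}$. Suppose that $\|z-w\|<\varepsilon/2$. Projecting a point outside $M(w)$ onto $M(w)$ then strictly decreases $\omega-\scal{z}{\cdot}$. Since $M(w)$ is compact, $\varnothing\neq M(z)\subseteq M(w)$. Hence $\Omega$ is open.

Suppose in addition that $\mu\max_{y\in Y}\|y\|\leq\varepsilon/2$, and set
\[
y=P_{M(w)}\big((z-w)/\mu\big),\qquad n=z-w-\mu y.
\]
Then $n\in N_{M(w)}y$ and $\|n\|\leq\varepsilon$. It follows that
\[
(\forall y'\in X)\quad\scal{n}{y'-y}\leq\varepsilon\,d_{M(w)}(y')\leq f(y')-f(y).
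\]
Thus $z-\mu y=w+n\in\partial\omega(y)$, which means that $S_\mu z=y\in Y$. A finite covering argument completes this step.

\emph{Step 2: Choice of $W$ and $O$.}
For $y\in Y$, set $w_y=\sum_j\sgn(\ell_j(y))\nabla\ell_j$, where $\sgn0=0$. The set $W=\menge{w_y}{y\in Y}$ is finite. Up to a constant, $\omega-\scal{w_y}{\cdot}$ equals
\[
\sum_{j=1}^r\big(|\ell_j|-\sgn(\ell_j(y))\,\ell_j\big),
\]
a sum of nonnegative functions vanishing at $y$. Hence $y\in M(w_y)$, and each inequality $\ell_j\geq0$ that holds at $y$ holds throughout $M(w_y)$. Therefore $M(w_y)\subseteq Y$. In particular, $W\subseteq\Omega$, and the finitely many closed sets $M(w)$ with $w\in W$ cover $Y$.

If $w,w'\in W$ and $M(w)\cap M(w')\neq\varnothing$, then $M\big((1-t)w+tw'\big)=M(w)\cap M(w')$ for $0<t<1$, and so $[w,w']\subseteq\Omega$. As $Y$ is connected, $W$ lies in a single connected component $O$ of $\Omega$.

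\emph{Step 3: Conclusion.}
Let $Z$ be as in the statement. For small $\mu$, we have $W+\mu Y\subseteq Z$ and, by Step~1, $S_\mu(Z)\subseteq Y$. For every $y\in Y$, the inclusion $w_y\in\partial\omega(y)$ gives $S_\mu(w_y+\mu y)=y$. Hence $S_\mu(Z)=Y$.
\end{proof}

We have arrived at the main result of the paper.

\begin{theorem}[polyhedra are ranges]\label{t:main}
Let $Y\subseteq X$ be a polyhedron. Then the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $Y$ is connected.
\item[\rm(ii)] $Y$ is an $m$-range in $X$ for some $m$.
\end{enumerate}
If $\dim X\geq4$, then these conditions are also equivalent to the following one.
\begin{enumerate}
\item[\rm(iii)] $Y$ is a $4$-range in $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
``(iii)$\Rightarrow$(ii)$\Rightarrow$(i)'': A continuous image of $X$ is connected.

Now assume (i). If $\dim X\leq1$, then $Y$ is convex and hence a $1$-range. So let $\dim X\geq2$, and take $O$ and $W$ from Lemma~\ref{l:key}.

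``(i)$\Rightarrow$(ii)'': Choose a closed ball $D\subseteq O$. Removing finitely many points does not disconnect $O$. Moving one point at a time, we thus obtain a smooth isotopy $(\Phi_t)_{t\in[0,1]}$ of $X$, compactly supported in $O$, with $\Phi_0=\Id$ and $W\subseteq\Phi_1(\inte D)$. For large $k$, the derivative of each mapping $\Phi_{i/k}\circ\Phi_{(i-1)/k}^{-1}$ is everywhere within $1/2$ of the identity in operator norm. These $k$ mappings are Lipschitz continuous and strongly monotone, so $Z=\Phi_1(D)$ is a $(k+1)$-range by Lemma~\ref{l:tools}(i). By Lemma~\ref{l:key} and Lemma~\ref{l:tools}(i), $Y$ is a $(k+2)$-range.

``(i)$\Rightarrow$(iii)'': Let $\dim X\geq4$. Choose a unit vector $u$ such that $P=P_{\{u\}^\perp}$ is injective on $W$. Take a piecewise affine path $c\colon[0,1]\to O$ that has each point of $W$ as one designated vertex, with at least two auxiliary vertices between consecutive designated ones.

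Any two edges involve at most four vertices, of which at most two are designated, and $\dim\{u\}^\perp\geq3$. After a small generic perturbation of the auxiliary vertices, the projections of the vertices of any two edges are therefore affinely independent. Then $\gamma=P\circ c$ is injective and piecewise affine. Hence there is $\kappa>0$ with $\|\Delta\gamma\|\geq\kappa|\Delta t|$.

Let $L$ be a Lipschitz constant of $h=\scal{c(\cdot)}{u}$. Choose $\delta>0$ with $\delta L<\kappa^2$, and set $b(t)=\gamma(t)+\delta tu$. Then
\begin{equation}
\scal{\Delta b}{(\Delta t)u}=\delta(\Delta t)^2,\qquad
\scal{\Delta c}{\Delta b}=\|\Delta\gamma\|^2+\delta\,\Delta t\,\Delta h\geq(\kappa^2-\delta L)(\Delta t)^2.
\end{equation}
Both $b$ and $c$ are bi-Lipschitz. Thus the mappings $tu\mapsto b(t)$ and $b(t)\mapsto c(t)$ are Lipschitz continuous and strongly monotone. By Lemma~\ref{l:tools}(ii), they extend to cocoercive homeomorphisms $S_2$ and $S_3$ of $X$.

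The homeomorphism $S_3S_2$ maps the segment $[0,u]$ onto $c([0,1])$, which lies in $O$ and contains $W$. Let $D$ be the sum of $[0,u]$ and a sufficiently small closed ball centred at $0$. Then $Z=S_3S_2(D)$ is a compact subset of $O$ with $W\subseteq\inte Z$. Lemma~\ref{l:key} supplies a cocoercive mapping $S_4$ such that $Y=S_4S_3S_2(D)$. Since $D$ is a $1$-range, three applications of Lemma~\ref{l:tools}(i) yield (iii).
\end{proof}

\begin{corollary}[number of factors]
Let $\nu(n)$ be the least $m$ such that every connected polyhedron in $\RR^n$ is an $m$-range in $\RR^n$, with $\nu(n)=+\infty$ if there is no such $m$. Then
\[
\nu(1)=1,\qquad\nu(2)=+\infty,\qquad\nu(3)\geq4,\qquad\nu(n)\in\{3,4\}\ \text{ for }n\geq4.
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{t:main} and Proposition~\ref{p:lower}, using polygonal spirals for $n=2$.
\end{proof}

\begin{remark}
Two points are not settled here. We do not know whether $\nu(n)$ equals three or four for $n\geq4$. Nor do we know whether $\nu(3)$ is finite: the four-factor construction needs a path with an injective projection onto a hyperplane, and in $\RR^3$ crossings cannot be removed by a small perturbation.
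\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{AF} K.A.\ Adiprasito and L.\ Funar, Hyperbolicity of contractible manifolds, arXiv:1512.06403.

\bibitem{BC} H.H.\ Bauschke and P.L.\ Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.

\bibitem{BMMW} H.H.\ Bauschke, V.\ Mart\'in-M\'arquez, S.M.\ Moffat, and X.\ Wang, Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are also asymptotically regular, arXiv:1112.4923.

\bibitem{BMW} H.H.\ Bauschke, S.M.\ Moffat, and X.\ Wang, Near equality, near convexity, sums of maximally monotone operators, and averages of firmly nonexpansive mappings, arXiv:1105.0029.

\bibitem{BM} H.H.\ Bauschke and W.M.\ Moursi, On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings, arXiv:1809.01196.

\bibitem{CCK} J.\ Chalopin, V.\ Chepoi, and K.\ Knauer, Geometry of convex geometries, arXiv:2405.12660.

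\bibitem{Gor} A.\ Gorelov, Geometry of collapsing and free deformation retraction, arXiv:2103.16464.

\bibitem{HI} N.\ Hamada and S.\ Ichiki, Simpliciality of strongly convex problems, \emph{J.\ Math.\ Soc.\ Japan} 73 (2021), 965--982.

\bibitem{Hoffman} A.J.\ Hoffman, On approximate solutions of systems of linear inequalities, \emph{J.\ Res.\ Nat.\ Bur.\ Standards} 49 (1952), 263--265.

\bibitem{Isbell} J.R.\ Isbell, Six theorems about injective metric spaces, \emph{Comment.\ Math.\ Helv.}\ 39 (1964), 65--76.

\bibitem{Kirsz} M.D.\ Kirszbraun, \"Uber die zusammenziehende und Lipschitzsche Transformationen, \emph{Fund.\ Math.}\ 22 (1934), 77--108.

\bibitem{Lacher} R.C.\ Lacher, Cell-like mappings and their generalizations, \emph{Bull.\ Amer.\ Math.\ Soc.}\ 83 (1977), 495--552.

\bibitem{Law} J.\ Lawrence, Lopsided sets and orthant-intersection by convex sets, \emph{Pacific J.\ Math.}\ 104 (1983), 155--173.

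\bibitem{MM} O.L.\ Mangasarian and R.R.\ Meyer, Nonlinear perturbation of linear programs, \emph{SIAM J.\ Control Optim.}\ 17 (1979), 745--752.

\bibitem{MMW} S.M.\ Moffat, W.M.\ Moursi, and X.\ Wang, Nearly convex sets: fine properties and domains or ranges of subdifferentials of convex functions, arXiv:1507.07145.

\bibitem{Peleg} B.\ Peleg, Topological properties of the efficient point set, \emph{Proc.\ Amer.\ Math.\ Soc.}\ 35 (1972), 531--536.

\bibitem{RS} C.P.\ Rourke and B.J.\ Sanderson, \emph{Introduction to Piecewise-Linear Topology}, Springer, 1972.

\bibitem{vdV} M.\ van de Vel, Collapsible polyhedra and median spaces, \emph{Proc.\ Amer.\ Math.\ Soc.}\ 126 (1998), 2811--2818.

\bibitem{Zeeman} E.C.\ Zeeman, On the dunce hat, \emph{Topology} 2 (1964), 341--358.

\end{thebibliography}

\end{document}
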